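# Towards a Simple Proof of Catastrophic Forgetting in Two-layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Catastrophic forgetting (CF) is the loss of accuracy on an earlier task caused by training on a later one. The main theorem of Li, Wang & Liu (2025) states that CF occurs in a two-layer convolutional neural network (CNN) trained on multi-view data. We give a short, self-contained proof. A telescoping identity shows that the loss derivatives have a finite sum over the whole of training, and one lemma built on this bound covers both tasks at all times. No estimate on the decay of the old feature is needed. We obtain every conclusion of the theorem after two adjustments to its hypotheses. Logarithmic factors that the original proof absorbs are made explicit. The learning rate is restricted to $\widetilde O(1/\alpha_u^2)$, where $\alpha_u$ is the signal strength, and we prove that the statement is false beyond this range.

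## 1. Introduction

A network trained on tasks in sequence tends to lose what it learned first (McCloskey & Cohen, 1989). Li, Wang & Liu (2025), abbreviated LWL below, exhibit this effect in a CNN with cubic activation. In their model, the feature that predicts the label in one task reappears in the other task with a random sign. Their Theorem 5.2 says that the first task is learned. Their main result, Theorem 5.4, says that the second task is then learned while accuracy on the first falls to chance.

Their proof treats the two stages separately. It uses a doubling argument and a noise induction in each stage, solves quadratic equations to find the drift of the old feature, and uses a halving argument to show that this feature decays. The feature estimates concern the period in which the loss derivatives are of constant order, whereas the theorem also covers all later times.

We measure progress by the accumulated loss derivative instead of the number of steps. Our contributions are as follows.

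- We prove both theorems of LWL from a scalar identity, standard tail bounds, and one deterministic lemma used once per stage. The proof is in Appendices A–E and uses none of their lemmas.
- We show that CF follows as soon as the old feature stays bounded, so its decay need not be analyzed.
- We show by counterexamples that the printed hypotheses must be adjusted, and that our range of learning rates is optimal up to logarithmic factors.

## 2. Related Works

**Theory of Catastrophic Forgetting.** The model, the theorems and the update rules in Appendix B are due to LWL. So is the observation that the loss pushes the response to a random feature towards zero (their Lemma E.2), which we reprove in a few lines. We know of no other proof of their theorem. Wan et al. (2025) and Ding et al. (2026) study forgetting and replay in two-layer CNNs under different data models. Schliserman et al. (2026) study continual learning in homogeneous networks.

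**Learning Dynamics with Polynomial Activations.** Comparing sequences driven by common coefficients is the "tensor power method" technique of Allen-Zhu & Li (2023) and Jelassi & Li (2022). Accumulated loss derivatives are used to control noise in those works and in Cao et al. (2022). For gradient flow on deep diagonal networks, the weights are explicit functions of the integrated residual (Woodworth et al., 2020; Moroshko et al., 2020), and small coordinates stay small while the leading one grows (Gissin et al., 2020). Lemma A.1 is an elementary discrete form of these ideas. Bounding ratios of loss derivatives across samples is a device of Chatterji & Long (2021) and Frei et al. (2022).

## 3. Preliminaries

**Data.** Fix orthonormal vectors $\mathbf e_1,\mathbf e_2,\mathbf e_{\rm rob}\in\mathbb R^d$. The task-specific, general and random features of task $\tau\in\{1,2\}$ are
$$\mathbf u^{(\tau)}=\alpha_u\mathbf e_\tau,\qquad \mathbf v=\alpha_v\mathbf e_{\rm rob},\qquad \boldsymbol\zeta^{(\tau)}=\alpha_\zeta\mathbf e_{3-\tau}.$$

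**Definition 3.1.** To sample $(\mathbf x,y)\sim\mathcal D^{(\tau)}$, draw independent uniform signs $y,\epsilon$. The patches of $\mathbf x$, in any order, are $y\mathbf u^{(\tau)}$, $y\mathbf v$, $\epsilon\boldsymbol\zeta^{(\tau)}$ and $P\ge1$ independent noise vectors with law $\mathcal N(0,\sigma_\xi^2d^{-1}\Pi)$. Here $\Pi$ projects onto the orthogonal complement of $\mathbf e_1,\mathbf e_2,\mathbf e_{\rm rob}$.

Each task has a training set $\mathcal S^{(\tau)}$ of $n$ samples and one test point, all independent. As in the proofs of LWL, probabilities are taken over the initialization, the training sets and the test points.

**Model.** The network has $C$ channels and predicts the sign of
$$F(\mathbf x)=\sum_{c=1}^C\sum_{p=1}^{P+3}\langle\mathbf w_c,\mathbf x_p\rangle^3 .$$
We call $yF(\mathbf x)$ the margin of $(\mathbf x,y)$.

**Training Process.** The weights $\mathbf w_c$ start as independent $\mathcal N(0,\sigma_0^2\mathbf I_d)$ vectors. Stage $\tau$ runs gradient descent with learning rate $\eta$ on the average of $\log(1+e^{-yF(\mathbf x)})$ over $\mathcal S^{(\tau)}$. The second stage starts where the first is stopped. Write $F_t^{(\tau)}$ for the network after $t$ steps of stage $\tau$, and set
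$$\lambda=1+\eta\alpha_u^2,\qquad L=\lambda\log d,\qquad \theta=\frac{C^{-1/3}}{200\lambda}.$$
Let $T_u$ be the first step of stage one at which $\max_c\langle\mathbf w_c,\mathbf u^{(1)}\rangle\ge\theta$. LWL stop the first stage when this maximum reaches $\Omega(C^{-1/3})$, with an unspecified constant. For $\eta\alpha_u^2=O(1)$, our choice of $\theta$ fixes that constant.

Throughout, $d$ is sufficiently large and tildes hide powers of $\log d$.

**Condition 3.2.**

1. $0\le\alpha_v,\alpha_\zeta<\alpha_u\le O(1)$.
2. $nP\le o(\sqrt d)$ and $C=\Theta(\log d)$.
3. $\omega(1)\le\sigma_\xi\le L^{-3}/(P\sigma_0)$.
4. $\eta\le\widetilde O(1/\alpha_u^2)$, so that $L$ is polylogarithmic in $d$.
5. $n\alpha_u^3/\sigma_\xi^3\ge L^8$.

*Remark 3.3.* This is Condition 3.6 of LWL with two changes.

First, powers of $L$ replace their $o(\cdot)$ and $\omega(\cdot)$ in items 3 and 5 and in the hypothesis $\alpha_v\le o(\alpha_u)$. Their proof already lets these symbols absorb logarithms. For example, their (21) and (32) need $CP\sigma_0^3\sigma_\xi^3\ll1/C$, and their Lemma 5.1 uses item 5 to turn a $\widetilde O(\cdot)$ into an $o(\cdot)$. Proposition 5.3(b) shows that the reading without any such slack is false. We have not optimized the exponents, and we do not prove that each of the three gaps is separately necessary.

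Second, LWL allow $\eta\le O(1/(\sigma_0\alpha_u^3))$. Proposition 5.3(a) shows that this must be replaced by item 4.

## 4. Theoretical Insights in the Learning Process

This section is an informal guide, with $\alpha_u=1$. The proofs do not rely on it.

### 4.1. Each Stage Has a Finite Budget

Every feature coordinate of every channel obeys a recursion $x_{t+1}=x_t+\kappa_tx_t^2$, so
$$\frac1{x_t}-\frac1{x_{t+1}}=\frac{\kappa_t}{1+\kappa_tx_t}.$$
For the task-specific feature, $\kappa_t$ is $3\eta$ times the average magnitude of the loss derivative. Take a channel with $x_0\gtrsim\sigma_0$. Since $1/x_t$ stays positive, these coefficients sum to at most about $1/\sigma_0$, however long training lasts.

This budget is too small for the noise or a weak general feature to double. It also forces the loss derivatives to become small, so the margins grow at least like $\log(\eta\sigma_0t)$.

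### 4.2. The New Feature Outgrows the Old One

The random feature may be too strong to be controlled by the budget. However, the samples that it hurts have larger loss derivatives than those that it helps, so the response to it stays bounded. In the second stage, the response to $\mathbf e_1$ is therefore bounded while the response to $\mathbf e_2$ diverges. A first-task sample contains $\mathbf e_2$ with the sign $\epsilon$, so the network eventually predicts $\epsilon$ rather than $y$.

## 5. Main Results

Both theorems assume Condition 3.2 and are proved in Appendix E. Their failure probability is
$$\delta=2(3/4)^C+d^{-\omega(1)}\le1/\mathrm{poly}(d),$$
which is within each of the error terms stated by LWL.

**Theorem 5.1** (Theorem 5.2 of LWL). *Suppose $\alpha_v\le\alpha_u/L$. With probability at least $1-\delta$, we have $T_u\le\widetilde O(1/(\eta\sigma_0\alpha_u^3))$, and for all $T\ge T_u$,*
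$$yF_T^{(1)}(\mathbf x)\ge\theta^3/2=\widetilde\Omega(1)$$
*on all of $\mathcal S^{(1)}$ and on the test point of the first task.*

**Theorem 5.2** (Main theorem; Theorem 5.4 of LWL). *Stop the first stage at $T_u$, or more generally at any finite time not exceeding $T_u$. Let*
$$\widetilde T^{(2)}=\left\lceil\frac{L^2}{\eta\sigma_0\alpha_u^3}\right\rceil=\widetilde\Theta\left(\frac1{\eta\sigma_0\alpha_u^3}\right).$$
*For every $T\ge\widetilde T^{(2)}$,*
$$\mathbb P\big[\forall(\mathbf x,y)\in\mathcal S^{(2)}:\ yF_T^{(2)}(\mathbf x)\ge1\big]\ge1-\delta,\qquad
\mathbb P_{(\mathbf x,y)\sim\mathcal D^{(2)}}\big[yF_T^{(2)}(\mathbf x)>0\big]\ge1-\delta .$$
*If also $\alpha_v\le\alpha_u/L$ and $\alpha_\zeta\ge\Omega(\alpha_u)$, then*
$$\mathbb P_{(\mathbf x,y)\sim\mathcal D^{(1)}}\big[yF_T^{(2)}(\mathbf x)>0\big]\le\tfrac12+\delta .$$

The next result explains the changes in Remark 3.3. It is proved in Appendix F and is not needed for the theorems.

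**Proposition 5.3.** *Let $\alpha_u=1$, $\alpha_\zeta=1/2$, $P=1$, $n=\lceil d^{1/3}\rceil$, $\sigma_0=1/d$, $\sigma_\xi=\log d$ and $C=\Theta(\log d)$. Both choices below satisfy Condition 3.6 of LWL as printed, and have $\alpha_v=o(\alpha_u)$.*

*(a) Let $\alpha_v=0$ and $(\log d)^{\omega(1)}\le\eta\le d^{1/30}$. Fix $k\ge0$, and stop the first stage at any time when all training margins are at least $(\log d)^{-k}$. With probability at least $1-\delta$, every iterate of the second stage misclassifies a fraction $1/2-o(1)$ of $\mathcal S^{(2)}$.*

*(b) Let $\eta=1$ and $\alpha_v^3=(\log d)^{-1/8}$, and stop as in Theorem 5.2. For all $T\ge\widetilde T^{(2)}$, the first-task accuracy of $F^{(2)}_T$ is at least $1/2+d^{-o(1)}$. In particular, its excess over $1/2$ is not polynomially small.*

## 6. Conclusion

The CF theorem of LWL follows from two facts: each stage has a finite budget of loss derivatives, and the response to the random feature stays bounded. Both hold for all time and come from one induction. The weight-level statements in Corollaries 5.3 and 5.5 of LWL, including the decay of the old feature, are neither used nor reproved here.

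## A. A Useful Lemma

**Lemma A.1.**

*(i) Suppose $x_0>0$, and that $x_{s+1}=x_s+\kappa_sx_s^2$ and $1+\kappa_sx_s>0$ for $s<t$. Then $x_t>0$ and*
$$\frac1{x_t}=\frac1{x_0}-\sum_{s<t}\frac{\kappa_s}{1+\kappa_sx_s}\ \ge\ \frac1{x_0}-\sum_{s<t}\kappa_s .$$

*(ii) Suppose $q_s,\kappa_s\ge0$ and $q_{s+1}\le q_s+\kappa_sq_s^2$ for $s<t$. If $q_0\sum_{s<t}\kappa_s\le1/2$, then $q_t\le2q_0$.*

*Proof.* The equality in (i) telescopes. The inequality holds for either sign of $\kappa_s$, because $\kappa-\kappa/(1+\kappa x)=\kappa^2x/(1+\kappa x)\ge0$.

Part (ii) is trivial if $q_0=0$. Otherwise start the exact recursion at $x_0=q_0$. Then $q_s\le x_s$ by induction, and (i) gives $1/x_t\ge1/(2q_0)$. ∎

## B. Update Rules

**Normalization.** Divide all inputs by $\alpha_u$ and multiply all weights by $\alpha_u$. This gives the same training process with parameters $1,\ \alpha_v/\alpha_u,\ \alpha_\zeta/\alpha_u,\ \sigma_\xi/\alpha_u,\ \sigma_0\alpha_u,\ \eta\alpha_u^2$. All hypotheses and conclusions are preserved, so **we assume $\alpha_u=1$ from now on**. Then $\lambda=1+\eta$, and Condition 3.2 gives
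$$\sigma_0\log d\le\sigma_0\sigma_\xi\log d\le\frac1{PL^2},\qquad n\ge L^8\sigma_\xi^3\ge L^8,\qquad C=O(L).\tag{1}$$
Item 4 of the condition is used only to absorb powers of $L$ into tildes.

**Updates.** Fix a stage $\tau$ and drop its superscript. The negative loss derivative $g(m)=1/(1+e^m)$ is decreasing and satisfies
$$g(m)\le\min(1,e^{-m}),\qquad \tfrac14\le-(\log g)'(m)\le1\quad\text{for }m\ge-1.\tag{2}$$
With $g_{i,t}=g(y_iF_t(\mathbf x_i))$, gradient descent reads
$$\mathbf w_c(t+1)=\mathbf w_c(t)+\frac{3\eta}n\sum_{i,p}y_ig_{i,t}\langle\mathbf w_c(t),\mathbf x_{i,p}\rangle^2\mathbf x_{i,p}.$$
Define
$$\gamma_t=\frac{3\eta}n\sum_ig_{i,t},\qquad\beta_t=\frac{3\eta}n\sum_iy_i\epsilon_ig_{i,t},\qquad\text{so that }|\beta_t|\le\gamma_t\le3\eta .$$
By orthogonality, $x_t=\langle\mathbf w_c(t),\mathbf e\rangle$ satisfies
$$x_{t+1}=x_t+\kappa_tx_t^2,\qquad
\kappa_t=\begin{cases}\gamma_t,&\mathbf e=\mathbf e_\tau,\\ \alpha_v^3\gamma_t,&\mathbf e=\mathbf e_{\rm rob},\\ \alpha_\zeta^3\beta_t,&\mathbf e=\mathbf e_{3-\tau}.\end{cases}\tag{3}$$

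Let $\Xi$ consist of the $2(n+1)P$ noise patches of both training sets and both test points. Put $N_t=\max_{c,\,\boldsymbol\xi\in\Xi}|\langle\mathbf w_c(t),\boldsymbol\xi\rangle|$. Then
$$N_{t+1}\le N_t+\frac{3\eta\max_ig_{i,t}}n\Big(\max_{\boldsymbol\xi\in\Xi}\sum_{\boldsymbol\xi'\in\Xi}|\langle\boldsymbol\xi,\boldsymbol\xi'\rangle|\Big)N_t^2.\tag{4}$$

**Margins.** Write $h_t(\mathbf e)=\sum_c\langle\mathbf w_c(t),\mathbf e\rangle^3$ and
$$H_t=h_t(\mathbf u)+h_t(\mathbf v),\qquad z_c(t)=\langle\mathbf w_c(t),\boldsymbol\zeta\rangle,\qquad Z_t=\sum_cz_c(t)^3 .$$
Every training or test point of the current task satisfies
$$|yF_t(\mathbf x)-H_t-y\epsilon Z_t|\le CPN_t^3.\tag{5}$$

## C. Estimates at Initialization

For a training set, let $n_=$ and $n_{\ne}$ count the samples with $y_i=\epsilon_i$ and $y_i\ne\epsilon_i$.

**Lemma C.1.** *With probability at least $1-\delta$, the data and initial weights satisfy the following.*

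- *(E1) $|\langle\mathbf w_c,\mathbf e\rangle|\le\sigma_0\log d$ and $|\langle\mathbf w_c,\boldsymbol\xi\rangle|\le\sigma_0\sigma_\xi\log d$ for all $c$, all $\mathbf e\in\{\mathbf e_1,\mathbf e_2,\mathbf e_{\rm rob}\}$ and all $\boldsymbol\xi\in\Xi$.*
- *(E2) $\max_c\langle\mathbf w_c,\mathbf e_\tau\rangle\ge\sigma_0/2$ for $\tau=1,2$.*
- *(E3) $\sum_{\boldsymbol\xi'\in\Xi}|\langle\boldsymbol\xi,\boldsymbol\xi'\rangle|\le L\sigma_\xi^2$ for all $\boldsymbol\xi\in\Xi$.*
- *(E4) $|\log(n_=/n_{\ne})|\le L^{-3}/4$ for both training sets.*

*Proof.* By the chi-squared tail bound, $\|\boldsymbol\xi\|^2\le2\sigma_\xi^2$ except with probability $e^{-\Omega(d)}$. Given such a $\boldsymbol\xi$, the variables
$$\frac{\langle\mathbf w_c,\mathbf e\rangle}{\sigma_0},\qquad\frac{\langle\mathbf w_c,\boldsymbol\xi\rangle}{\sigma_0\sigma_\xi},\qquad\frac{\sqrt d\,\langle\boldsymbol\xi',\boldsymbol\xi\rangle}{\sigma_\xi^2}\quad(\boldsymbol\xi'\ne\boldsymbol\xi)$$
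are centered Gaussians of variance at most $2$. Each exceeds $\log d$ in modulus with probability $d^{-\omega(1)}$. Since $|\Xi|=o(\sqrt d)$, a union bound gives (E1) and (E3).

A standard Gaussian exceeds $1/2$ with probability at least $1/4$, so (E2) fails with probability at most $2(3/4)^C$.

By Hoeffding's inequality and $n\ge L^8$, we have $|n_=-n_{\ne}|\le nL^{-3}/10$ except with probability $2e^{-L^2/200}=d^{-\omega(1)}$. This implies (E4). ∎

Call this event $\mathcal E$. Appendices D and E argue deterministically on $\mathcal E$.

## D. Learning Dynamics in a Single Stage

**Lemma D.1.** *Consider either stage. Let $1/L\le\mu\le1/(100\lambda)$, and suppose that the weights at the start of the stage satisfy:*

- *(H1) $a:=\max_c\langle\mathbf w_c(0),\mathbf u\rangle\ge\sigma_0/(14\lambda)$;*
- *(H2) $\langle\mathbf w_c(0),\mathbf u\rangle$ and $\langle\mathbf w_c(0),\mathbf v\rangle$ are at least $-(4C)^{-1/3}$ for all $c$;*
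- *(H3) $\sum_c|z_c(0)|^3\le\mu^3$ and $N_0\le2\sigma_0\sigma_\xi\log d$.*

*Then for all $t\ge0$,*
$$N_t\le2N_0,\qquad|Z_t|\le2\mu^3,\qquad\sum_c|z_c(t)|^3\le4\mu^3,\tag{6}$$
*and every training or test margin of the task is within $3\mu^3$ of $H_t$. Moreover,*
$$\sum_{s=0}^\infty\gamma_s\le\frac{3\lambda}a\le\frac{42\lambda^2}{\sigma_0},\qquad e^{H_t}\ge\frac{\eta at}{3\lambda}.\tag{7}$$

*Proof.* By (3), every $\langle\mathbf w_c,\mathbf u\rangle$ and $\langle\mathbf w_c,\mathbf v\rangle$ is nondecreasing, and hence so is $H_t$. Let $x_t=\langle\mathbf w_c(t),\mathbf u\rangle$ for a channel with $x_0=a$. By (H2),
$$H_t\ge x_t^3-\tfrac12\ge-\tfrac12 .$$

We prove (6) by induction. It holds at time $0$. Suppose that it holds at all times $s\le t$. By (1), $CPN_s^3\le64CL^{-6}\le\mu^3/2$. So (5) gives, for $s\le t$,
$$|yF_s(\mathbf x)-H_s-y\epsilon Z_s|\le\mu^3/2,\qquad|yF_s(\mathbf x)-H_s|\le3\mu^3\le\tfrac14.\tag{8}$$

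*Step 1: the budget.* All margins at time $s$ are at least $x_s^3-1$. Since $x\le x^3\le e^{x^3-1}$ for $x\ge1$, (2) gives
$$\gamma_sx_s\le3\eta\,x_s\min(1,e^{1-x_s^3})\le3\eta .$$
Thus $1+\gamma_sx_s\le3\lambda$, and Lemma A.1(i) yields
$$0<\frac1{x_{t+1}}\le\frac1a-\frac1{3\lambda}\sum_{s\le t}\gamma_s .$$
Hence $\sum_{s\le t}\gamma_s\le3\lambda/a\le42\lambda^2/\sigma_0$.

*Step 2: the noise.* By (8), any two margins at time $s$ differ by at most $1/2$. By (2), the $g_{i,s}$ are then within a factor $2$ of each other, so $3\eta\max_ig_{i,s}\le2\gamma_s$. Now (4) and (E3) give
$$N_{s+1}\le N_s+\frac{2L\sigma_\xi^2}n\gamma_sN_s^2 .$$
By Step 1, (H3) and (1),
$$N_0\cdot\frac{2L\sigma_\xi^2}n\sum_{s\le t}\gamma_s\le\frac{168L^3\sigma_\xi^3}n\le\frac12 .$$
Lemma A.1(ii) gives $N_{t+1}\le2N_0$.

*Step 3: the response to the random feature.* By (3), $z_c(s+1)=z_c(s)+\kappa_sz_c(s)^2$ with $\kappa_s=\alpha_\zeta^2\beta_s$. Since $|z_c(s)|\le2\mu$, we have $|\kappa_sz_c(s)|\le6\eta\mu\le0.06$. So no $z_c$ changes sign, and
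$$|Z_{t+1}-Z_t|\le(1.06^3-1)\cdot4\mu^3\le\mu^3 .$$

Suppose $Z_t\ge\mu^3$. By (8), samples with $y_i=\epsilon_i$ have margin at least $H_t+\mu^3/2$, and the others have margin at most $H_t-\mu^3/2$. By (2) and (E4),
$$\frac{\sum_{y_i=\epsilon_i}g_{i,t}}{\sum_{y_i\ne\epsilon_i}g_{i,t}}\le\frac{n_=\,g(H_t+\mu^3/2)}{n_{\ne}\,g(H_t-\mu^3/2)}\le\frac{n_=}{n_{\ne}}e^{-\mu^3/4}\le1 .$$
Hence $\beta_t\le0$ and $Z_{t+1}\le Z_t$. Symmetrically, $Z_t\le-\mu^3$ implies $Z_{t+1}\ge Z_t$.

So $Z$ moves by at most $\mu^3$, and moves towards zero whenever $|Z_t|\ge\mu^3$. Therefore $|Z_{t+1}|\le2\mu^3$.

*Step 4: the individual channels.* The coefficients $\kappa_s$ of Step 3 are the same for all channels. If $\sum_{s\le t}\kappa_s\le0$, Lemma A.1(i) gives $z_c(t+1)\le z_c(0)$ for every positive $z_c$. Otherwise, the same lemma applied to $-z_c$ and $-\kappa_s$ gives $|z_c(t+1)|\le|z_c(0)|$ for every negative $z_c$.

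In either case, the channels of one sign contribute at most $\mu^3$ to $\sum_c|z_c(t+1)|^3$. Those of the other sign then contribute at most $\mu^3+|Z_{t+1}|\le3\mu^3$. This closes the induction, so (6), (8) and the budget hold for all time.

*Step 5: growth of the margins.* For $s<t$, every margin at time $s$ is at most $H_t+1/4$. Since $H_t\ge-1/2$,
$$1+e^{H_t+1/4}\le(e^{1/2}+e^{1/4})e^{H_t}\le3e^{H_t}.$$
Thus $\gamma_s\ge\eta e^{-H_t}$. Summing over $s<t$ gives $t\eta e^{-H_t}\le3\lambda/a$. ∎

## E. Learning Dynamics in the First and Second Stages

By (1), (E1) and (E2), Lemma D.1 applies to the first stage with $\mu=1/L$ and $a\ge\sigma_0/2$. Throughout that stage,
$$\sum_s\gamma_s\le\frac{6\lambda}{\sigma_0},\qquad N_t\le2\sigma_0\sigma_\xi\log d,\qquad\alpha_\zeta^3\sum_c|\langle\mathbf w_c,\mathbf e_2\rangle|^3\le\frac4{L^3}.\tag{9}$$
Also, $\langle\mathbf w_c,\mathbf e_1\rangle$ and $\langle\mathbf w_c,\mathbf v\rangle$ are nondecreasing in that stage, so they stay at least $-L^{-2}$.

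Both proofs use the following observation. Suppose that $\alpha_v\le1/L$, and that the sum of all $\gamma_s$ since initialization is at most $48\lambda^2/\sigma_0$. Then Lemma A.1(ii) applies to $|\langle\mathbf w_c,\mathbf e_{\rm rob}\rangle|$, because $\sigma_0\log d\cdot\alpha_v^3\cdot48\lambda^2/\sigma_0\le48/L\le1/2$. Hence
$$|h_t(\mathbf v)|\le C(2L^{-2})^3\le L^{-3}.\tag{10}$$

**Proof of Theorem 5.1.** For $t<T_u$, (10) gives $H_t\le C\theta^3+L^{-3}\le1$. By (7), $t\le6e\lambda/(\eta\sigma_0)$. Thus $T_u=O(\lambda/(\eta\sigma_0))$.

For $t\ge T_u$, monotonicity gives $H_t\ge\theta^3-2CL^{-6}$. Every margin is within $3L^{-3}$ of $H_t$, and $L^{-3}=o(\theta^3)$. So every margin is at least $\theta^3/2$. ∎

**Proof of Theorem 5.2.** We check the hypotheses of Lemma D.1 for the second stage, with $\mu=1/(100\lambda)$. Write $b_t=\langle\mathbf w_c(t),\mathbf e_2\rangle$ during the first stage. It obeys (3) with $\kappa_t=\alpha_\zeta^3\beta_t$.

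*(H1).* By (9), $|\kappa_tb_t|\le6\eta/L\le1/2$. By (E2), some channel has $b_0\ge\sigma_0/2$. For this channel, Lemma A.1(i) gives $b_t>0$ and
$$\frac1{b_t}\le\frac2{\sigma_0}+2\sum_s\gamma_s\le\frac{14\lambda}{\sigma_0}.$$

*(H2).* We have already seen that $\langle\mathbf w_c,\mathbf v\rangle\ge-L^{-2}$. If $\alpha_\zeta^3\le1/(12L)$, then $|b_0|\sum_s|\kappa_s|\le6L\alpha_\zeta^3\le1/2$, and Lemma A.1(ii) gives $|b_t|\le2L^{-2}$. Otherwise (9) gives $|b_t|^3\le48L^{-2}$. In both cases $|b_t|\le(4C)^{-1/3}$ for every channel.

*(H3).* The noise bound is in (9). Up to and including time $T_u$, every channel has
$$-L^{-2}\le\langle\mathbf w_c,\mathbf e_1\rangle\le\theta+3\eta\theta^2\le2\theta .$$
So the second stage starts with $\sum_c|z_c|^3\le8C\theta^3=\mu^3$.

Lemma D.1 therefore applies. For $T\ge\widetilde T^{(2)}$, (7) gives
$$H_T\ge\log\frac{L^2}{42\lambda^2}\ge\log\log d .$$
All training and test margins of the second task are at least $H_T-1/4\ge1$. This proves the first two claims.

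Now let $\alpha_v\le1/L$ and $\alpha_\zeta=\Omega(1)$. The budgets of the two stages sum to at most $48\lambda^2/\sigma_0$, so (10) still holds. The test point of the first task has feature patches $y\mathbf e_1$, $y\mathbf v$ and $\epsilon\alpha_\zeta\mathbf e_2$. Since $h_T(\mathbf e_2)=H_T-h_T(\mathbf v)$ and $h_T(\mathbf e_1)=\alpha_\zeta^{-3}Z_T$,
$$\epsilon F_T^{(2)}(\mathbf x)\ \ge\ \alpha_\zeta^3H_T-\alpha_\zeta^{-3}|Z_T|-2|h_T(\mathbf v)|-CPN_T^3\ \ge\ \alpha_\zeta^3\log\log d-O(1)\ >\ 0 .$$
So on $\mathcal E$ the network predicts $\epsilon$. Its accuracy is therefore at most $\mathbb P[\epsilon=y]+\mathbb P[\mathcal E^c]\le1/2+\delta$. ∎

## F. Counterexamples to the Printed Hypotheses

**Proof of Proposition 5.3(a).** All items of Condition 3.2 except item 4 hold. So Lemmas C.1 and D.1 and the bounds (9) remain valid. We work on $\mathcal E$, and use repeatedly that $L\ge\eta$ and that $\eta$ exceeds every power of $\log d$.

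Put $\vartheta=(\log d)^{-k-1}$. In the second stage, let $m_t=\max_c|z_c(t)|$ and $R_t=\max\{N_t,\max_c|\langle\mathbf w_c(t),\mathbf e_2\rangle|\}$. We claim that for all $t$,
$$m_t\ge\vartheta,\qquad|Z_t|\ge m_t^3/2,\qquad R_t\le m_t/\sqrt\eta.\tag{11}$$

When the first stage stops, $h(\mathbf e_1)\ge(\log d)^{-k}-3L^{-3}$ and every $\langle\mathbf w_c,\mathbf e_1\rangle$ is at least $-L^{-2}$. Also $R_0\le4/L$ by (9). These facts give (11) at $t=0$.

Assume (11) at time $t$. Each margin is within $2CR_t^3\le|Z_t|/2$ of $y_i\epsilon_iZ_t$. The samples with $y_i\epsilon_iZ_t<0$ are therefore misclassified and have $g_{i,t}\ge1/2$. The others have $g_{i,t}\le g(\vartheta^3/4)=1/2-\Omega(\vartheta^3)$. By (E4), each group is a fraction $1/2\pm O(L^{-3})$ of the training set.

It follows that the coefficient $\kappa=\beta_t/4$ in the recursion for $z_c$ satisfies $|\kappa|\ge\Omega(\eta\vartheta^3)\ge\eta^{3/4}$. Hence
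$$m_{t+1}\ge|\kappa|m_t^2-m_t\ge\eta^{3/4}m_t^2/2\ge m_t .$$
Every real $z$ satisfies $\operatorname{sign}(\kappa)(z+\kappa z^2)\ge-1/(4|\kappa|)$. So the new coordinate of largest modulus has the sign of $\kappa$, and
$$|Z_{t+1}|\ge m_{t+1}^3-C(4|\kappa|)^{-3}\ge m_{t+1}^3/2 .$$
Finally, (3), (4) and (E3) give
$$R_{t+1}\le R_t+3\eta R_t^2\le4m_t^2\le m_{t+1}/\sqrt\eta .$$
This proves (11), and with it the claim about misclassification at every step. ∎

**Proof of Proposition 5.3(b).** Condition 3.2 holds. On $\mathcal E$, the proof of Theorem 5.2 shows that Lemma D.1 applies to both stages and that $H_T\ge\log\log d$. The margin of the first-task test point is
$$yF^{(2)}_T(\mathbf x)=h_T(\mathbf v)+y\epsilon\,h_T(\mathbf e_2)/8+O(1).\tag{12}$$
Since $h_T(\mathbf v)\ge-1/2$, this is at least $H_T/8-O(1)>0$ when $y=\epsilon$.

Write $\ell=\log d$. Let $\mathcal A$ be the event that, at initialization, $\langle\mathbf w_1,\mathbf e_{\rm rob}\rangle\ge\sigma_0\ell^{1/3}$ and $|\langle\mathbf w_c,\mathbf e_\tau\rangle|\le\sigma_0\ell^{1/8}$ for all $c,\tau$. Then $\mathbb P[\mathcal A]\ge e^{-O(\ell^{2/3})}=d^{-o(1)}$.

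On $\mathcal A\cap\mathcal E$, apply Step 1 of Lemma D.1 to $x_t=\langle\mathbf w_1(t),\mathbf v\rangle$. This sequence has coefficient $\alpha_v^2\gamma_t$ and also satisfies $H_t\ge x_t^3-1/2$. In each stage we obtain
$$\sum_s\gamma_s\le\frac{3\lambda}{\alpha_v^3\sigma_0\ell^{1/3}}=\frac{6\ell^{-5/24}}{\sigma_0}.$$
Since $5/24>1/8$, Lemma A.1(ii) keeps every $|\langle\mathbf w_c,\mathbf e_\tau\rangle|$ at most $2\sigma_0\ell^{1/8}$ throughout both stages. Thus $h_T(\mathbf e_2)=o(1)$, and (12) is at least $H_T-O(1)>0$ for either value of $y\epsilon$.

The event $\mathcal A$ is independent of $y\epsilon$. So the accuracy is at least $\tfrac12+\tfrac12\mathbb P[\mathcal A]-\delta\ge\tfrac12+d^{-o(1)}$. ∎
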